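# The Competency Trap Beyond Three Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denrell and Le Mens (2020) argued that an optimal learner is biased against alternatives that improve with practice. Their theorem concerns three periods, three equally likely types, and normal payoffs. I prove a version for any finite horizon, any number of types, and any one-parameter natural exponential family. Exchanging two mean payoffs before the last trial, so that the higher comes first, weakly raises the probability of choosing the alternative in every period. For normal payoffs the increase is strict after the earlier trial. The result assumes that the alternative is tried at least once, that the prior is symmetric in the two trials, that good and poor types are separated, and that the interim losses of good types are limited. I also determine exactly which permutation symmetries guarantee the bias when payoffs are normal, types are separated, and good types never lose: those generated by transpositions. Finally, I show that the original theorem needs one more hypothesis, that the learner is willing to start, and I prove it under that hypothesis.

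## 1. Introduction

Consider two apprentices who would produce the same amount if both were kept until the end of their training. One does her best work early and the other does his best work late. Their employer knows that both patterns occur, and also that some apprentices never become useful. Every month she decides whether to go on. If she decides optimally, is the late bloomer more likely to be dismissed?

The question comes from work on the competency trap (Levitt and March, 1988) and the hot stove effect (Denrell and March, 2001). Denrell and Le Mens (2020, Theorem 3) answered yes for a task with three periods and normal payoffs. In their task the mean payoffs are equally likely to be $(b,a,a)$, $(a,b,a)$ or $(c,c,c)$. Their explanation is that the last decision treats the first two observations alike, while the preceding decision favors a good start. For longer horizons they give a theorem about heuristic policies and a simulated example of the optimal policy.

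To my knowledge, theirs remains the closest result. Denrell (2024) generalizes the hot stove effect, but for alternatives with constant means. Meyer (1991) and Drugov, Meyer and Möller (2026) study when optimal selection favors early winners among agents of fixed ability. Yu (2011) shows that higher observations encourage continuation in exponential family bandits, again with constant means. When means vary, a new difficulty arises. A high payoff suggests that the alternative is good, but also that one of its best periods has been used up.

This paper gives three results. First, the bias holds over any horizon under the symmetry, separation and loss conditions of Section 3. The loss condition is automatic if good types never fall below the known alternative. It also holds for any bounded start-up losses that are followed by enough profitable periods. Second, the original three-period theorem is true once the learner is assumed willing to start, although the cutoff property used in its proof can fail. It extends to every horizon when $a+2b\ge0$. Third, the symmetry assumption cannot be replaced by symmetry under reversal of the order, or under any other group not generated by transpositions.

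Some of the tools are borrowed. Combining a symmetric late decision with a monotone early one is the idea of Denrell and Le Mens. The pairing of outcomes that makes it rigorous comes from Hollander, Proschan and Sethuraman (1977), whose theory Berger and Proschan (1984) applied to selection rules. Groups generated by reflections play a related role in Eaton and Perlman (1977). To prove that the optimal policy is monotone, I combine a single-crossing argument in the spirit of Karlin and Rubin (1956) with a comparison against a one-sided version of Wald's (1945) sequential test.

Section 2 sets out the task. Sections 3 to 5 present the three results. Section 6 treats binary payoffs, and Sections 7 to 9 discuss limits and implications. The proofs are in the appendices.

## 2. Task

In each of $T\ge3$ periods, a learner chooses between a known alternative that pays zero and an unknown alternative. The unknown alternative has a *type* $u=(u_1,\dots,u_T)$ drawn from a prior $\pi$. Its $i$th trial yields a payoff $r_i$ with mean $u_i$, and payoffs are independent given $u$. A payoff with mean $x$ has density

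$$f_x(r)=\exp\{\eta(x)r-\psi(x)\}$$

with respect to a fixed measure $\nu$. The mean ranges over an open interval, and $\eta$ is continuous and strictly increasing. *Normal payoffs* will mean normal with variance one, so that $\eta(x)=x$.

The learner maximizes expected total payoff. The known alternative reveals nothing, so postponing a trial never helps, and the task is to decide when to stop. After $t<T$ trials the posterior is proportional to

$$\mu_t(du)=\prod_{i\le t}f_{u_i}(r_i)\,\pi(du).$$

A *plan* is a stopping time $\tau\in\{t+1,\dots,T\}$, based on future payoffs, that gives the number of the last trial. Put

$$v_\tau(u)=E_u[u_{t+1}+\dots+u_\tau],\qquad Q_t(r_1,\dots,r_t)=\max_\tau\int v_\tau\,d\mu_t. \tag{1}$$

Backward induction shows that the maximum is attained. The optimal policy continues exactly when $Q_t\ge0$, with ties resolved in favor of continuing. Define

$$S_k(u)=P_u(Q_t\ge0\text{ for all }1\le t<k).$$

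This is the probability that type $u$ is chosen in period $k$, provided the first trial takes place. That trial may be compulsory, or the learner may be *willing to start*, meaning $Q_0\ge0$.

All comparisons below are between types that differ only in the order of their first $T-1$ means. For such types, $S_T(u)<S_T(u')$ is what Denrell and Le Mens call a *strong bias* against $u$.

## 3. Symmetry and Limited Losses Generate a Bias over Any Horizon

**3.1. Model setup.** The learner must tell alternatives worth keeping from alternatives worth dropping.

**Definition 1.** *Fix possible means $c_0\le c<b\le a$ with $c<0$. A prior is separated if its support consists of good and poor types, both with positive probability, where*

1. *a good type has $b\le u_i\le a$ and $u_i+\dots+u_T>0$ for every $i$;*
2. *a poor type has $c_0\le u_i\le c$ for every $i$.*

Fix $n$ with $2\le n\le T-1$. The means to be reordered are among the first $n$. With $u$ ranging over the good types in the support, let

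$$\ell=\max_{u,\ 1\le t\le s\le T}\{-(u_{t+1}+\dots+u_s)\},\qquad M=\min_{u,\ 1\le t<n}(u_{t+1}+\dots+u_T).$$

Empty sums are zero. Thus $\ell\ge0$ is the largest interim loss of a good type, and $M>0$ is its smallest remaining gain before trial $n$. Finally, put

$$h=\int\sqrt{f_bf_c}\,d\nu<1,\qquad \kappa=\frac{1-h}{4}\cdot\frac{|c|}{|c_0|}\cdot\frac{\eta(b)-\eta(c)}{\eta(a)-\eta(c)}.$$

**3.2. Comment.** The prior may be discrete or continuous, and $b$ may be negative. The constant $\kappa>0$ does not depend on the horizon, the number of types, or their probabilities.

**3.3. The optimal policy favors early payoffs.** Take a payoff sequence on which the learner persists, and exchange a low early payoff with a high later one. Decisions before the earlier trial are unaffected. If the prior is symmetric in the two trials, so are decisions after the later trial. In between, the learner has seen a better record. The main work is to show that a better record cannot make her quit.

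**Theorem 1.** *Suppose that*

1. *the prior is separated;*
2. *$\ell\le\kappa M$;*
3. *the prior is invariant under exchanging coordinates $i$ and $j$, where $i<j\le n$;*
4. *$u$ is a type with $u_i<u_j$, and $u'$ is obtained by exchanging these two means.*

*Then $S_k(u)\le S_k(u')$ in every period $k$. With normal payoffs, $S_k(u)<S_k(u')$ for every $k>i$.*

Any sequence can be sorted by such exchanges, which gives the following ranking.

**Corollary 1.** *Suppose that conditions 1 and 2 hold and that the prior is invariant under all permutations of the first $n$ trials. Among the rearrangements of a type's first $n$ means, the increasing one minimizes every $S_k$ and the decreasing one maximizes every $S_k$. With normal payoffs and $k\ge n$, the minimizing and maximizing profiles are unique.*

Condition 2 holds in two broad cases. If $b\ge0$, then $\ell=0$ and it holds at every horizon. If $b<0$ and good types have means of at least $a_0>0$ after trial $n$, then $\ell\le n|b|$ and $M\ge(T-n)a_0-n|b|$. The condition therefore holds whenever

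$$T\ge n+\frac{n|b|}{a_0}\left(1+\frac1\kappa\right). \tag{2}$$

## 4. The Three-Type Model Tolerates Larger Losses

Denrell and Le Mens assume $a>b>c$, $a+b>0$ and $c<0$. Their proof asserts that the learner then starts, and that she continues after one trial exactly when its payoff exceeds a cutoff.

Neither assertion holds for all of these parameters. If $T=3$ and $(a,b,c)=(2,-1,-7)$, each good type yields at most 3 and the poor type costs at least 7. The learner never starts, so there is no strict bias. Proposition 1 below shows that the cutoff property can also fail, and that making the first trial compulsory does not rescue the theorem. Willingness to start does.

**Theorem 2.** *Let payoffs be normal, and let the following types be equally likely:*

1. *initially increasing, $I=(b,a,a,\dots,a)$;*
2. *initially decreasing, $D=(a,b,a,\dots,a)$;*
3. *always poor, $P=(c,\dots,c)$.*

*Assume $a>b>c$, $a+b>0$ and $c<0$. Suppose either that (i) $a+2b\ge0$, with any $T\ge3$, or that (ii) $T=3$ and $Q_0\ge0$. Then $S_k(I)<S_k(D)$ for $k=2,\dots,T$.*

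Part (ii) covers every case of the original theorem in which the unknown alternative is tried voluntarily. Part (i) extends the authors' numerical example, $(a,b,c)=(2,-1,-2)$, to all horizons.

**Proposition 1.** *In the same model, let $T=3$, $a=\frac12$, $b=-\frac12+\varepsilon^2$ and $c=-\frac12-\varepsilon$, and make the first trial compulsory. For small $\varepsilon>0$, the decision after the first trial is not a cutoff rule. Moreover, with $\Phi$ the standard normal distribution function,*

$$\lim_{\varepsilon\downarrow0}\,[S_3(D)-S_3(I)]=\Phi(2)-\Phi(\tfrac12)-\Phi(1)+\Phi(-\tfrac12)\approx-0.247.$$

## 5. Other Symmetries Can Favor the Increasing Alternative

One might expect the bias to hold whenever each profile is as likely as its reverse. With three periods, reversing the first two means is a single exchange. With longer horizons it involves several exchanges at once, and this difference matters.

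For a permutation $\sigma$ of the first $T-1$ trials, write $u^\sigma_i=u_{\sigma(i)}$ and leave the last mean unchanged. Given a group $G$ of such permutations, call a prior *$G$-admissible* if it is separated, it is invariant under $G$, and its good types have no negative means.

**Theorem 3.** *Let payoffs be normal.*

1. *Suppose $G$ is generated by transpositions. Then $S_T(u)\le S_T(u^\sigma)$ for every $G$-admissible prior, every type with $u_1\le\dots\le u_{T-1}$, and every $\sigma\in G$.*
2. *Suppose $G$ is not generated by transpositions, and let $\varepsilon>0$. Then there are a $G$-admissible prior with finite support and $Q_0>0$, a strictly increasing good type $u$ in its support, and $\sigma\in G$, such that*
$$S_T(u)>1-\varepsilon\quad\text{and}\quad S_T(u^\sigma)<\varepsilon.$$

Reversal of $T-1$ trials is a transposition only for $T=3$ and $T=4$. Within this class of priors, reversal symmetry thus guarantees the bias for up to four periods and for no longer horizon.

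The priors in part 2 have very unequal weights. At long horizons, three equally likely types are enough to reverse the bias.

**Proposition 2.** *For every $\varepsilon>0$ there are $k\ge1$ and $a>0>c$ with the following property. If $T=4k+1$, payoffs are normal, and*

$$I=(\underbrace{0,\dots,0}_{2k},\underbrace{a,\dots,a}_{2k},a),\quad D=(\underbrace{a,\dots,a}_{2k},\underbrace{0,\dots,0}_{2k},a),\quad P=(c,\dots,c)$$

*are equally likely, then $Q_0>0$, $S_T(I)>1-\varepsilon$ and $S_T(D)<\varepsilon$.*

A learner who knew she faced $D$ would keep it to the end. In the example she drops it, because its one remaining gain does not justify the risk of a long run of small losses.

## 6. Binomial Payoffs

Theorem 1 applies to successes and failures once the known alternative's success probability is subtracted from all payoffs. Suppose this probability is 0.5 and poor types succeed with probability 0.1. Let the success probabilities of good types lie between 0.51 and 0.9, as in the simulation of Denrell and Le Mens. Then $\ell=0$.

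If the prior treats all orders of the first $T-1$ trials alike, the increasing order is weakly the least likely to be chosen, in every period and at every horizon. The prior in their simulation contains only two of these orders, so that particular example is not covered.

## 7. Caveat

The bound $\ell\le\kappa M$ is sufficient, and I do not claim that $\kappa$ is optimal. Proposition 1 shows that the condition cannot simply be deleted. In the three-type model with $a+2b<0<a+b$, the results cover $T=3$ with a willing learner, and all horizons that satisfy (2) with $n=2$ and $a_0=a$. I have not settled the horizons in between.

## 8. Implications

**8.1. Fairness.** Under the conditions of Theorem 1, the disadvantage is not confined to the final decision. The late bloomer's total number of trials is stochastically smaller. With normal payoffs the difference remains strict in every later period, even when all later means of the two types coincide.

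**8.2. Evidence.** An experiment that presents increasing and decreasing profiles equally often has not thereby fixed the rational benchmark. By Section 5, an optimal participant may favor the increasing profile. Under conditions 1 and 2 of Theorem 1, announcing that the order of the first $T-1$ means is uniformly random does give a definite prediction.

## 9. Conclusion

The rational bias against late bloomers does not depend on a three-period horizon, three types, or normal payoffs. When good and poor types are separated and losses are limited, it follows from symmetry of the prior under individual exchanges of trials. Symmetry between rising and falling profiles alone guarantees it only in very short tasks.

## Appendix A: Proof of Theorem 1

The appendices use three standard facts.

- The family $f_x$ is stochastically increasing in $x$.
- A nonnegative supermartingale starting at 1 ever reaches $y>0$ with probability at most $1/y$ (Ville, 1939).
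- Two normal laws with identity covariance and means at distance $d$ differ on any event by at most $2\Phi(d/2)-1\le2d/5$.

Formula (1) defines $Q_t$ on all of $\mathbb R^t$, even for discrete payoffs. It is continuous, because the support of $\pi$ is compact and the $v_\tau$ are uniformly bounded.

Let $\mu^+$ and $\mu^-$ be the $\mu_t$-masses of the good and poor types. By compactness, the tail sums of good types are at least some $m_0>0$. Hence

$$m_0\mu^+-T|c_0|\mu^-\le Q_t\le Ta\mu^+-|c|\mu^-, \tag{3}$$

where the lower bound comes from always continuing. Raising one observed payoff by $d>0$ multiplies the odds $\mu^+/\mu^-$ by at least $e^{d(\eta(b)-\eta(c))}$. So, with the other payoffs fixed, $Q_t$ is positive when that payoff is large enough and negative when it is low enough.

**Lemma 1.** *Under conditions 1 and 2, let $1\le t<n$. If $Q_t(r)\ge0$, this remains true when any coordinate of $r$ is raised.*

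*Proof.* We first bound the odds at a zero of $Q_t$. Let

$$\Lambda_s=\prod_{i=t+1}^s \frac{f_b(r_i)}{f_c(r_i)},$$

and consider the plan $\tau$ that stops at the first $s$ with $\Lambda_s\le1/4$, or at $T$ if there is none.

The ratio $f_c/f_b$ is decreasing. Under a good type, $1/\Lambda_s$ is therefore a supermartingale, and the plan reaches $T$ with probability at least $3/4$. Since $\ell\le M$, its value is at least $3M/4-\ell/4\ge M/2$.

Under a poor type, $E\sqrt{\Lambda_s}\le h^{s-t}$. Markov's inequality gives $P(\tau>s)\le2h^{s-t}$, so $E(\tau-t)\le2/(1-h)$. The plan's value is then at least $-2|c_0|/(1-h)$. Consequently, $Q_t=0$ implies

$$M\mu^+\le\frac{4|c_0|}{1-h}\,\mu^-. \tag{4}$$

Now suppose the lemma fails along coordinate $i$. By continuity there is a zero of $Q_t$ such that $Q_t<0$ after every sufficiently small increase in $r_i$. Fix a plan that is optimal at this zero, and write $v(u)$ for its value. Since $\int v\,d\mu_t=0$,

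$$\frac{\partial}{\partial r_i}\int v\,d\mu_t=\int[\eta(u_i)-\eta(b)]\,v(u)\,\mu_t(du).$$

Poor types have $v\le c$ and good types have $v\ge-\ell$. The derivative is thus at least

$$[\eta(b)-\eta(c)]\,|c|\mu^--[\eta(a)-\eta(b)]\,\ell\mu^+.$$

By condition 2 and (4),

$$\ell\mu^+\le\frac{\eta(b)-\eta(c)}{\eta(a)-\eta(c)}\,|c|\mu^-,$$

so the derivative is positive. The fixed plan then has positive value after a small increase in $r_i$, a contradiction. ∎

**Proof of Theorem 1.** Let $\mathcal A=\{r\in\mathbb R^T:Q_t\ge0\text{ for }1\le t<k\}$, and let $r'$ denote $r$ with coordinates $i$ and $j$ exchanged. If $r\in\mathcal A$ and $r_i<r_j$, then $r'\in\mathcal A$:

- For $t<i$, the history is unchanged.
- For $i\le t<j$, Lemma 1 applies.
- For $t\ge j$, $Q_t$ is unchanged, because $\pi$ is invariant under the exchange and $v_\tau(u)$ depends only on $u_{t+1},\dots,u_T$.

Let $p_u$ be the joint payoff density under $u$. Pairing $r$ with $r'$ gives

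$$S_k(u')-S_k(u)=\int_{r_i<r_j}[1_{\mathcal A}(r')-1_{\mathcal A}(r)]\,[p_u(r)-p_{u'}(r)]\,d\nu^{\otimes T}. \tag{5}$$

The first factor is nonnegative. The second is positive, since

$$p_u(r)/p_{u'}(r)=\exp\{[\eta(u_j)-\eta(u_i)](r_j-r_i)\}>1.$$

This proves the weak inequality.

Let payoffs be normal and $k>i$. By the remark after (3), we can choose $r_1,\dots,r_{i-1}$ successively so that $Q_1,\dots,Q_{i-1}>0$, and then $r_i$ so low that $Q_i<0$. Fix the remaining coordinates other than $r_j$. Take $r_j>r_i$ so large that $Q_t>0$ along $r'$ for all $i\le t<T$. By continuity these strict inequalities hold on an open set. On that set the integrand in (5) is positive. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The prior is separated and symmetric in the first two trials. If $b\ge0$, Theorem 1 applies with $n=2$. Assume from now on that $b<0$.

*Step 1: two sufficient conditions.* The proof of Theorem 1 uses condition 2 only through Lemma 1. The conclusion therefore holds if $\{Q_1\ge0\}$ is an upper half-line.

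It also holds if $Q_1(r)\ge0$ for all $r>(a+b)/2$. To see this, let $K=\{Q_t\ge0\text{ for }2\le t<k\}$. This event is symmetric in $r_1$ and $r_2$, so $P_I(K)=P_D(K)$. Hence

$$S_k(D)-S_k(I)=\int_{Q_1(r)<0}\big[f_b(r)P_I(K\mid r_1=r)-f_a(r)P_D(K\mid r_1=r)\big]\,d\nu. \tag{6}$$

For $t\ge2$, both good types have all future means equal to $a$. Thus $Q_t/\mu^-$ is a nondecreasing function of the odds, and so of $r_2$. It follows that $P_I(K\mid r_1)\ge P_D(K\mid r_1)$. By (3), these probabilities are positive and $\{Q_1<0\}$ contains a half-line. Since $f_b>f_a$ below $(a+b)/2$, expression (6) is positive.

It remains to derive a contradiction when both sufficient conditions fail.

*Step 2: consequences of their failure.* Put

$$m=T-2,\quad y=|b|/a,\quad w=1-y,\quad \theta=|c|/a,\quad \delta=b-c,\quad \Delta=a-c,\quad z=\delta/a.$$

Then $0<y<1$, $\theta=y+z$ and $\Delta=a(2+z-w)$.

There is an $r>(a+b)/2$ with $Q_1(r)<0$. Always continuing has negative value there, so

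$$(m+1)f_b(r)+(m-y)f_a(r)<(m+1)\theta f_c(r).$$

At this point $f_a\ge f_b\ge e^{\delta\Delta/2}f_c$. Since $(2m+1-y)/(m+1)\ge(3-y)/2$, we obtain

$$2\theta>(3-y)e^{\delta\Delta/2}. \tag{7}$$

There is also a zero $r^*$ of $Q_1$ with $Q_1<0$ immediately to its right. Fix an optimal plan at $r^*$. Let $n_I,n_D,n_P\in[0,m]$ be its expected numbers of trials after the second under the three types. Write

$$A=f_a(r^*),\quad B=f_b(r^*),\quad C=\theta f_c(r^*),\quad X=A(y-n_D).$$

The equation $Q_1(r^*)=0$ reads

$$B(1+n_I)=C(1+n_P)+X. \tag{8}$$

The value of the fixed plan has a nonpositive derivative at $r^*$, which means $bB(1+n_I)-aX-cC(1+n_P)\le0$. Together with (8), this gives

$$zC\le zC(1+n_P)\le(1+y)X. \tag{9}$$

Always continuing is no better than the optimal plan, so $B(m-n_I)+A(m-n_D)\le C(m-n_P)$. Since $y\le m$, we have $A(m-n_D)\ge mX/y$. Therefore

$$B(m-n_I)+mX/y\le C(m-n_P). \tag{10}$$

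*Step 3: case (i).* By (10), $X\le yC$. By (9), $\theta=y+z\le2y+y^2$. In case (i), $y\le1/2$, so $\theta\le5/4\le(3-y)/2$. This contradicts (7).

*Step 4: case (ii).* Now $m=1$. Multiply (10) by $1+n_I$ and substitute (8) to get

$$X(1+1/y)\le X\big[1-n_I+(1+n_I)/y\big]\le2C(n_I-n_P).$$

Here $n_I$ and $n_P$ are probabilities of the same event under normal laws with means $a$ and $c$. Put $x=2\Delta/5$. Then (9) yields

$$z\le2(1-w)\min\{1,x\}. \tag{11}$$

From (7) and $e^s\ge1+s$,

$$3w+(2+w)\delta\Delta/2<2z. \tag{12}$$

These inequalities imply $w<4/7$. Also $\delta\le2ay<a(1+y)=\Delta-\delta$, so (7) gives $\theta>e^{\delta^2}$.

We now use willingness to start. Let $q_j=S_2(j)$ and $s_j=S_3(j)$ for each type $j$, and put $J=q_I+s_I-\theta(q_P+s_P)$. Because $s_D-yq_D\le w$,

$$0\le3Q_0/a=w-\theta+(s_D-yq_D)+J\le3w-z-1+J. \tag{13}$$

With $L=f_b(r_1)/f_c(r_1)$, the inequality $2L-\theta\le L^2/\theta$ gives

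$$J\le2q_I-\theta q_P\le E_P(2L-\theta)^+\le e^{\delta^2}/\theta<1.$$

Thus $z<3w$ by (13). Using this and $w<4/7$,

$$(2+w)\frac{\delta\Delta}2=z\,\frac{25x^2}{8}\,\frac{2+w}{2+z-w}\ge z\,\frac{25x^2}8\cdot\frac9{11}\ge2.55\,x^2z.$$

So (12) gives

$$0<3w-z<z(1-2.55x^2), \tag{14}$$

and in particular $x<12/19$. From (11) and $w>z/3$,

$$z\le\frac{6x}{3+2x},\qquad \frac\Delta\delta=\frac{2(1-w)}z+1+\frac wz\ge\frac1x+\frac43>\frac{35}{12}.$$

Since $\theta>1$, the bound for normal laws now gives

$$J\le(q_I-q_P)+(s_I-s_P)\le\tfrac25\big(\delta+\sqrt{\delta^2+\Delta^2}\big)<x\left(\tfrac{12}{35}+\tfrac{37}{35}\right)=1.4x.$$

Combining these bounds with (13) and (14),

$$1<1.4x+\frac{6x(1-2.5x^2)}{3+2x},\quad\text{that is,}\quad 15x^3-2.8x^2-8.2x+3<0.$$

On $[0,1/5]$ this cubic is at least $3-1.64-0.112>0$. For $x\ge1/5$ it is also positive, because it equals

$$(x-\tfrac12)^2(15x+12.2)+\tfrac14(x-\tfrac15).$$

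This contradiction completes the proof. ∎

**Proof of Proposition 1.** Write $L_a=f_a/f_c$ and $L_b=f_b/f_c$. Given $r_1=r$, the sign of $Q_2$ is that of

$$Z=aL_b(r)L_a(r_2)+aL_a(r)L_b(r_2)+c.$$

With $Z^-=\max\{-Z,0\}$ and the expectation taken over $r_2$,

$$3Q_1(r)/f_c(r)=2aL_b(r)+(a+b)L_a(r)+2c+E_PZ^-.$$

For fixed $r$, we have $L_a(r)\to e^r$ and $L_b(r)=1+\varepsilon(r+\frac12)+O(\varepsilon^2)$. The first three terms therefore sum to $\varepsilon(r-\frac32)+O(\varepsilon^2)$.

If $r<0$, then $E_PZ^-$ has a positive limit, since $Z\to(e^r+e^{r_2}-1)/2$. If $r>0$, then $Z<0$ requires $L_b(r_2)<|c|/(aL_a(r))$, and this bound tends to $e^{-r}$. For small $\varepsilon$ it forces $r_2<-r/(2\varepsilon)$, an event of probability $o(\varepsilon)$ under each type. As $Z^-\le|c|$, it follows that $E_PZ^-=o(\varepsilon)$.

The indicator of $\{Q_1<0\}$ thus converges to that of $(0,3/2)$, except possibly at the endpoints. In particular, for small $\varepsilon$ the learner continues at $r=-1$ and $r=2$ but stops at $r=1$. For $r>0$, both conditional probabilities in (6) tend to 1. By dominated convergence, (6) tends to

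$$\int_0^{3/2}\big[\Phi'(r+\tfrac12)-\Phi'(r-\tfrac12)\big]\,dr,$$

which is the stated limit. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Let $n=T-1$. Call $i$ and $j$ equivalent if $i=j$ or the transposition $(i\,j)$ belongs to $G$. This is an equivalence relation, each class lies in an orbit, and $G$ contains every permutation of each class. Hence $G$ is generated by transpositions exactly when every orbit is a single class.

In that case, $u^\sigma$ can be sorted into $u$ by exchanges within orbits, each of which moves a higher mean later. Theorem 1 with $\ell=0$ proves part 1.

For part 2, let $Y$ be the union of the orbits that are not single classes. Let $p=\max Y$, let $O$ be its orbit, and let $q$ be the largest element of $O$ not equivalent to $p$. Any element of $G$ can be changed to the identity outside $Y$ while remaining in $G$.

*Step 1: a separating vector.* We construct $0<x_1<\dots<x_n$ and a vector $v\ge0$, supported on $Y\setminus\{p\}$, such that

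$$\langle v,x^\rho\rangle<\langle v,x\rangle\quad\text{for all }\rho\in G\text{ with }\rho(p)=q. \tag{15}$$

Begin with $x_i=\min\{i,q\}$. Let $v_i=x_i$ on $O\setminus\{p\}$ and $v_i=0$ elsewhere. Consider first a $\rho$ with $\rho(p)=q$ that fixes $Y\setminus O$ pointwise. We may take it to be the identity outside $O$.

Since $x_q=x_p$, the entries of $x^\rho$ on $O\setminus\{p\}$ are a rearrangement of those of $x$. Cauchy–Schwarz gives the weak form of (15), with equality only if $\rho$ fixes every element of $O$ below $q$. In that event, $\rho\circ(p\,q)$ moves only elements of $O$ above $q$. These are all equivalent to $p$, so $\rho\circ(p\,q)\in G$. Hence $(p\,q)\in G$, contrary to the choice of $q$.

The inequality is therefore strict for all such $\rho$. It remains strict when we keep $v$ fixed and add $\xi i$ to each $x_i$, for small $\xi>0$. This makes $x$ strictly increasing.

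Next set $v_i=Hx_i$ on $Y\setminus O$. This adds

$$\frac H2\sum_{i\in Y\setminus O}(x_i-x_{\rho(i)})^2$$

to $\langle v,x\rangle-\langle v,x^\rho\rangle$. For large $H$, (15) then holds for all remaining $\rho$ as well. Finally, rescale $v$ so that every nonzero $v_i$ is at least $2x_i$. Choose $\zeta>0$ smaller than every gap in (15).

*Step 2: scores.* Fix $\sigma\in G$ with $\sigma(p)=q$ that is the identity outside $Y$. It permutes $\{1,\dots,p\}$. Let $w$ equal $v$ except that $w_p=R$, a large number. Define

$$F_t(\alpha,\beta)=\sum_{i\le t}\left(\alpha_i\beta_i-\tfrac12\alpha_i^2\right),\qquad s_w=\zeta-F_{p-1}(v,x),\qquad s_x=\tfrac14x_1^2-\tfrac12\sum_{i\le p}x_i^2.$$

Every term of $F_{p-1}(v,x)$ is nonpositive. Hence

$$s_w+F_t(w,x)>0\quad(0\le t<p),\qquad s_x+F_t(x,x)>0\quad(p\le t\le n). \tag{16}$$

On the other hand, for all $g\in G$,

$$s_w+F_{p-1}(w^g,x^\sigma)<0,\qquad s_x+F_{p-1}(x^g,x^\sigma)<0. \tag{17}$$

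If $g(p)=p$, the first inequality follows from (15) with $\rho=\sigma g^{-1}$ and the choice of $\zeta$. Otherwise the entry $R$ of $w^g$ comes before position $p$, and the inequality holds for large $R$. For the second, $\alpha_i\beta_i-\alpha_i^2/2\le\beta_i^2/2$ bounds its left side by $x_1^2/4-x_q^2/2<0$.

*Step 3: the prior.* Put $z=x_n+1$. Give weight 1 to the poor type $(-1,\dots,-1)$. For each $g\in G$, give weight $e^{\lambda^2s_w}$ to $\lambda(w^g,z)$ and weight $e^{\lambda^2s_x}$ to $\lambda(x^g,z)$. After normalization this prior is $G$-admissible. Let $u=\lambda(x,z)$, and let $\lambda\to\infty$.

Suppose the true type is $\lambda(\beta,z)$. After $t$ trials, the log posterior odds of a type $\lambda(\alpha,z)$ with score $s$ against the poor type equal

$$\lambda^2[s+F_t(\alpha,\beta)]+O(\lambda)$$

in probability. Always continuing gives $Q_t/\mu^-\ge\lambda z\,\mu^+/\mu^--T$, while (3) gives $Q_t/\mu^-\le O(\lambda)\,\mu^+/\mu^--1$.

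By (16), $Q_0>0$ for large $\lambda$ and $S_T(u)\to1$. By (17), $Q_{p-1}<0$ with probability tending to 1 under $u^\sigma$. Since $1\le p-1<T$, we conclude that $S_T(u^\sigma)\to0$. ∎

**Proof of Proposition 2.** Take $k=\lceil e^{2s^2}\rceil$, $a=s/\sqrt k$ and $c=-1/(s\sqrt k)$, and let $s\to\infty$. Write $L_I(t)$ and $L_D(t)$ for the likelihood ratios of the two good types against $P$ after $t$ trials.

The remaining total of $I$ is always at least $a(T-t)/2$, and that of $D$ is positive. Always continuing therefore has positive value when $L_I(t)>2|c|/a=2/s^2$. In particular, $Q_0>0$ for large $s$. Under $I$, the process $1/L_I$ is a martingale, so $S_T(I)\ge1-2/s^2$.

Now suppose the learner continues after $t=3k$ trials, and let $\tau$ be her optimal plan. Its value is nonnegative, so

$$|c|(k+1)P_P(\tau=T)\le a(k+1)L_I(3k)+aL_D(3k).$$

Given the history, the event $\{\tau=T\}$ depends on $k$ further payoffs. Their mean vectors under $D$ and $P$ are at distance $1/s$. Hence

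$$P_D(\tau=T)\le\frac1s+s^2\left(L_I(3k)+\frac{L_D(3k)}k\right). \tag{18}$$

Under $D$, the variables $\log L_I(3k)$ and $\log L_D(3k)$ are normal. Their means are $-s^2/2+O(1)$ and $s^2+O(1)$, and their variances are $O(s^2)$. Since $\log k\ge2s^2$, the right side of (18) tends to zero in probability. Conditional probabilities are bounded by 1, so $S_T(D)\to0$. ∎
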